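\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spr}{spr}

\begin{document}
\title{A Short Proof for Subspace Learning from\\ Extremely Compressed Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the guarantee of Krishnamurthy, Azizyan and Singh for recovering a principal subspace when each data vector is seen only through two independent random projections.
We give a short proof of their bound, with its stated constants.
The proof never computes the distribution of a projected vector, because independence reduces the matrix variance to one scalar fourth moment.
The concentration and perturbation steps take a paragraph each, and use only basic linear algebra and the Golden--Thompson inequality.
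\end{abstract}

\section{Introduction}

Principal component analysis summarizes vectors $x_1,\ldots,x_n\in\RR^d$ by the span of the leading eigenvectors of their covariance matrix.
When the data are costly to process or to acquire, one would like to find this subspace from partial information.
Sketching methods work with random linear images of the data matrix~\cite{hmt}, while missing data methods work with a sample of its entries~\cite{recht,gonen}.

Krishnamurthy, Azizyan and Singh~\cite{kas} showed that two linear measurements of each vector are enough, if the measurements are redrawn for every vector and $n$ is large.
Their proof finds the exact law of a projected vector, in terms of a Beta variable and a uniform direction.
It substitutes this law into the square of the estimator and bounds the resulting terms in an appendix.
It then quotes the Davis--Kahan theorem~\cite{dk} and Tropp's matrix Bernstein inequality~\cite{tropp}, which rests on Lieb's concavity theorem.

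In this note, we keep the outline of concentration followed by perturbation, but remove the distributional analysis.
Two observations make the proof short.
First, since the two projections of a vector are independent, the second moment of the estimator is a quadratic polynomial in the second moment matrix of a single projection, and Cauchy--Schwarz bounds that matrix.
Second, adding a multiple of the identity moves no eigenvector, so we may measure the noise by the distance between its extreme eigenvalues.
For this quantity both general tools have short direct proofs, and they combine to give exactly the constants stated in~\cite{kas}.

\section{Results}

We begin with the model.
The vectors $x_1,\ldots,x_n\in\RR^d$ are fixed and satisfy $\|x_t\|^2\le\mu$.
Here $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices.
For a symmetric matrix $A$ with eigenvalues $\lambda_1(A)\ge\cdots\ge\lambda_d(A)$, and for $1\le k<d$, define the \textbf{eigengap} and the \textbf{spread} by
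\[
\gamma_k(A)=\lambda_k(A)-\lambda_{k+1}(A),\qquad \spr(A)=\lambda_1(A)-\lambda_d(A).
\]
Let $\Pi_k(A)$ be the orthogonal projection onto the span of the top $k$ eigenvectors, with ties broken arbitrarily.
We write $A\preceq B$ when $B-A$ is positive semidefinite.
The target is $\Pi=\Pi_k(\Sigma)$, where $\Sigma=\frac1n\sum_t x_tx_t^T$ has eigengap $\gamma_k=\gamma_k(\Sigma)>0$.

\medskip
\noindent\textbf{Algorithm (Compressive Subspace Learning~\cite{kas}).} Fix $1\le m\le d$.
\begin{enumerate}
\item For each $t$, observe $y_t=\Phi_tx_t$ and $z_t=\Psi_tx_t$, where all the $\Phi_t,\Psi_t$ are independent, uniformly random orthogonal projections of rank $m$.
\item Form $\hat C_t=\frac12(y_tz_t^T+z_ty_t^T)$ and $\hat\Sigma=\frac1n\sum_t\hat C_t$.
\item Output $\hat\Pi=\Pi_k(\hat\Sigma)$.
\end{enumerate}

We prove the following guarantee, which is Theorem 1 of~\cite{kas}.

\begin{theorem}\label{thm:main}
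For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\|\hat\Pi-\Pi\|\le\frac1{\gamma_k}\left(\sqrt{\frac{14\mu^2d}{nm}\log(d/\delta)}+\frac23\,\frac{\mu d^2}{m^2n}\log(d/\delta)\right).
\end{equation}
In particular, with this probability the error is at most $\epsilon$ whenever
\begin{equation}\label{eq:samples}
n\ge\max\left\{\frac{56\mu^2d\log(d/\delta)}{m\gamma_k^2\epsilon^2},\ \frac43\,\frac{\mu d^2}{\gamma_k\epsilon m^2}\log(d/\delta)\right\}.
\end{equation}
\end{theorem}

We comment on the constants and on related analyses before giving the proof.

The argument in~\cite{kas} establishes \eqref{eq:main} only up to constant factors, because it quotes each of its two tools without a factor of two.
It uses $\|\Pi_k(A)-\Pi_k(B)\|\le\|A-B\|/\gamma_k(A)$, which fails for $k=1$, $A=\mathrm{diag}(1,0)$ and $B=\mathrm{diag}(0.4,0.6)$.
It also uses the prefactor $d$ in a tail bound for the spectral norm, whereas~\cite{tropp} gives $d$ for the largest eigenvalue and hence $2d$ for the norm.
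The proof below shows that the stated constants are nevertheless correct.

The closest later work is by the same authors~\cite{aks}, who obtain sharper rates, with unspecified constants, for a different estimator that uses one projection per vector.
That analysis bounds moments of all orders through the Beta distribution and applies a subexponential matrix Bernstein inequality.
Saad-Falcon, Ancelin and Romberg~\cite{sar} study two \emph{adaptive} measurements per vector, for the leading eigenvector of Gaussian data.

For missing data, Gonen \emph{et al.}~\cite{gonen} give a short analysis through the Frobenius norm of the covariance error.
That route does not give \eqref{eq:main}.
For unit vectors and $m\le d/2$, the root mean square Frobenius error of $(d/m)^2\hat\Sigma$ has order $d/(m\sqrt n)$, while the theorem requires $\sqrt{d/(mn)}$ up to a logarithm.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
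We use two general facts about the spread.
Both are variants of standard results, and both are proved in full in the appendix.

\begin{theorem}[Concentration]\label{thm:conc}
Let $X_1,\ldots,X_n$ be independent symmetric $d\times d$ random matrices with $\EE X_t=0$, $\|X_t\|\le R$ and $\EE X_t^2\preceq vI$, where $v>0$.
For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\spr\Big(\sum_{t=1}^nX_t\Big)\le\sqrt{8nv\log(d/\delta)}+\frac23R\log(d/\delta).
\]
\end{theorem}

\begin{theorem}[Perturbation]\label{thm:pert}
For symmetric $d\times d$ matrices $A$ and $B$,
\[
\gamma_k(A)\,\|\Pi_k(B)-\Pi_k(A)\|\le\spr(B-A).
\]
\end{theorem}

Put $r=d/m\ge1$ and $X_t=r^2\hat C_t-x_tx_t^T$.
We claim that
\begin{equation}\label{eq:claim}
\EE X_t=0,\qquad \|X_t\|\le r^2\mu,\qquad \EE X_t^2\preceq\tfrac74\,r\mu^2I.
\end{equation}
Drop the index $t$.
Since $X$ is homogeneous of degree two in $x$, it suffices to prove the claim for $\|x\|=\mu=1$.
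Throughout, $u$ is an arbitrary unit vector.

\medskip\noindent\emph{Mean.}
The matrix $\EE\Phi$ is rotation invariant and has trace $m$, so it equals $I/r$.
Thus $\EE y=\EE z=x/r$, and independence gives $\EE X=0$.
Also $\EE\|y\|^2=\EE\,x^T\Phi x=1/r$.

\medskip\noindent\emph{Range.}
Let $c=u^Tx$.
The matrices $2\Phi-I$ and $2\Psi-I$ are orthogonal, so $u^Ty$ and $u^Tz$ lie in $[\frac{c-1}2,\frac{c+1}2]$.
Their product therefore lies in $[\frac{c^2-1}4,1]$.
Hence $u^TXu=r^2(u^Ty)(u^Tz)-c^2$ lies in $[-r^2,r^2]$.

\medskip\noindent\emph{Variance.}
Let $S=\EE yy^T=\EE zz^T$.
Since $y^Tz=z^Ty$,
\[
4\hat C^2=\|z\|^2yy^T+\|y\|^2zz^T+(yy^T)(zz^T)+(zz^T)(yy^T).
\]
Each term is a product of a function of $y$ and a function of $z$, so independence gives
\begin{equation}\label{eq:square}
\EE\hat C^2=\tfrac12\left(S/r+S^2\right).
\end{equation}
It remains to bound $\|S\|$.
By rotation invariance, $\kappa=\EE\|\Phi u\|^4$ does not depend on $u$.
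Two applications of Cauchy--Schwarz give
\[
u^TSu=\EE\langle\Phi u,\Phi x\rangle^2\le\EE\,\|\Phi u\|^2\|\Phi x\|^2\le\kappa .
\]
To find $\kappa$, take an independent $g\sim N(0,I_d)$ and recall that a $\chi^2_j$ variable has second moment $j(j+2)$.
Conditioning on $\Phi$ gives $\EE\|\Phi g\|^4=m(m+2)$, and conditioning on $g$ gives $\EE\|\Phi g\|^4=\kappa\,d(d+2)$.
Therefore
\[
\kappa=\frac1r\cdot\frac{1+2/m}{r+2/m}\le\frac3{r(r+2)},
\]
as $m,r\ge1$.
By \eqref{eq:square},
\[
\EE X^2=r^4\,\EE\hat C^2-xx^T\preceq\frac{r^4}2\Big(\frac\kappa r+\kappa^2\Big)I\preceq\frac{3r^2(r+5)}{2(r+2)^2}\,I\preceq\frac{7r}4\,I,
\]
where the last step holds because $7(r+2)^2-6r(r+5)=(r-1)^2+27>0$.
This proves \eqref{eq:claim}.

\medskip
Finally, $\hat\Pi=\Pi_k(r^2\hat\Sigma)$ and $r^2\hat\Sigma-\Sigma=\frac1n\sum_tX_t$.
Apply Theorem~\ref{thm:pert}, and then Theorem~\ref{thm:conc} with $R=r^2\mu$ and $v=\frac74r\mu^2$.
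With probability at least $1-\delta$,
\[
\gamma_k\|\hat\Pi-\Pi\|\le\frac1n\spr\Big(\sum_tX_t\Big)\le\sqrt{\frac{14r\mu^2}{n}\log(d/\delta)}+\frac23\,\frac{r^2\mu}{n}\log(d/\delta).
\]
This is \eqref{eq:main}.
Under \eqref{eq:samples}, each of the two terms in \eqref{eq:main} contributes at most $\epsilon/2$.
\end{proof}

\section{Conclusion}

The guarantee for compressive subspace learning follows from the identity \eqref{eq:square} and one fourth moment.
Uniformity of the projections entered only through two facts: $\EE\Phi=I/r$, and $\EE\|\Phi u\|^4\le3/(r(r+2))$ for all unit $u$.
Theorem~\ref{thm:main} therefore holds unchanged for any distribution of orthogonal projections with these two properties.

We have not tried to improve the rate.
The second term of \eqref{eq:main} comes from the worst-case range of $X_t$, and the results of~\cite{aks} show that it can be reduced for their estimator.
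It would be interesting to know whether those sharper rates also have a proof that avoids the law of the projected vector.

\appendix

\section{Bounding the Spread}

We use the method of Ahlswede and Winter~\cite{aw}, which Gross~\cite{gross} and Recht~\cite{recht} applied to Bernstein bounds, with the usual scalar choice of parameter~\cite[Section 2.4]{blm}.
The one change is that we average the two tails instead of taking a union bound, which keeps the prefactor at $d$.
We need the Golden--Thompson inequality~\cite[Section IX.3]{bhatia}: $\tr e^{A+B}\le\tr(e^Ae^B)$ for all symmetric $A,B$.

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Set $L=\log(d/\delta)$, $h=\sqrt{nv/(2L)}$ and $\theta=1/(h+R/3)$.
Since $j!\ge2\cdot3^{j-2}$ for $j\ge2$, every $s\in[-R,R]$ satisfies
\[
e^{\theta s}\le1+\theta s+\frac{\theta^2s^2}{2(1-\theta R/3)}=1+\theta s+\frac{\theta s^2}{2h}.
\]
Applying this to the eigenvalues of $\pm X_t$ and taking expectations gives $\EE e^{\pm\theta X_t}\preceq e^{\theta v/(2h)}I$.
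Let $W_t=X_1+\cdots+X_t$, with $W_0=0$.
By Golden--Thompson and independence,
\[
\EE\tr e^{\pm\theta W_t}\le\tr\big(\EE e^{\pm\theta W_{t-1}}\;\EE e^{\pm\theta X_t}\big)\le e^{\theta v/(2h)}\,\EE\tr e^{\pm\theta W_{t-1}},
\]
so $\EE\tr e^{\pm\theta W_n}\le d\,e^{\theta nv/(2h)}$.
By convexity of the exponential,
\[
\EE e^{\theta\spr(W_n)/2}\le\tfrac12\,\EE\big(e^{\theta\lambda_1(W_n)}+e^{-\theta\lambda_d(W_n)}\big)\le d\,e^{\theta nv/(2h)}.
\]
Markov's inequality now shows that, with probability at least $1-\delta$,
\[
\spr(W_n)\le\frac{2L}\theta+\frac{nv}h=\sqrt{8nvL}+\frac23RL.\qedhere
\]
\end{proof}

\section{Bounding the Angle}

After shifting $B$ by a multiple of the identity, Theorem~\ref{thm:pert} is the familiar Davis--Kahan bound $2\|B-A\|/\gamma_k(A)$.
We prove it by the variational comparison that Vu and Lei~\cite{vulei} use for the Frobenius norm, applied to a single pair of principal vectors.

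Recall how these vectors are defined~\cite[Section 12.4.3]{gvl}.
Let $P=UU^T$ and $Q=VV^T$, where $U,V\in\RR^{d\times k}$ have orthonormal columns.
The smallest singular value $c$ of $U^TV$ is the cosine of the largest principal angle, and $\|P-Q\|$ is its sine $s=\sqrt{1-c^2}$.
If $a,b$ are corresponding left and right unit singular vectors, then $p=Ua$ and $q=Vb$ are unit vectors with $Pq=cp$, $Qp=cq$ and $p^Tq=c$.

\begin{proof}[Proof of Theorem~\ref{thm:pert}]
Take $P=\Pi_k(A)$ and $Q=\Pi_k(B)$.
We may assume $s>0$.
The two parts of $q=cp+(I-P)q$ lie in orthogonal invariant subspaces of $A$ and have norms $c$ and $s$.
Since $p^TAp\ge\lambda_k(A)$,
\[
q^TAq\le c^2\,p^TAp+s^2\lambda_{k+1}(A)\le p^TAp-s^2\gamma_k(A).
\]
Exchanging the roles of $A$ and $B$, and using $\gamma_k(B)\ge0$, gives $p^TBp\le q^TBq$.
Adding the two inequalities,
\[
s^2\gamma_k(A)\le\tr\big((B-A)(qq^T-pp^T)\big).
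\]
The matrix $qq^T-pp^T$ has rank at most two, trace zero and squared Frobenius norm $2-2c^2=2s^2$.
It therefore equals $s(w_1w_1^T-w_2w_2^T)$ for some unit vectors $w_1,w_2$.
So the right side is at most $s\cdot\spr(B-A)$, and dividing by $s$ finishes the proof.
\end{proof}

\end{document}
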